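\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}

\title{A Sharp Sample Threshold for the Local Minima of\\ Flexible Transmitter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedforward Flexible Transmitter network (F-FTNet) has complex hidden weights and a real output. Wu, Zhang, Jiang, and Zhou proved that it has no suboptimal local minimum when the $n$ training inputs are linearly independent, which limits $n$ to the input dimension $I$ whatever the width $H$. This paper raises the limit to $(1-o(1))HI$. For every meromorphic activation that is not rational, we show that: i) if $n\leqslant H(I-4\sqrt I)$, then for almost all inputs and all labels, every local minimum has zero loss; ii) in the same range, the map from hidden weights to outputs is open whenever the output weights are nonzero, which also covers nonsmooth losses. The leading constant is optimal, since for one such activation suboptimal strict local minima occur on an open set of training sets once $n\geqslant H(I+3)$.
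\end{abstract}

\section{Introduction}

Neural networks are trained by local search, so it matters whether their loss has suboptimal local minima. With real weights and smooth activations, such minima exist at arbitrarily large widths~\cite{ding}. Complex weights can change the picture. The \emph{Flexible Transmitter} network~\cite{zhang} is built on a neuron model with a complex-valued implementation. Wu, Zhang, Jiang, and Zhou~\cite[Theorem 7]{wu} proved that every local minimum of its feedforward version is global, provided that the activation is entire and not polynomial and that the inputs are linearly independent.

Linear independence allows one neuron to correct one sample without disturbing the others. It also forces $n\leqslant I$, although the network has $H(I+1)$ effective complex weights with $H\geqslant I+1$. With more samples, many neurons must move together, and they must be able to do so from every parameter, including those where the Jacobian and the Hessian are highly degenerate. We prove that they can, until $n$ nearly reaches the number of complex weights. The contributions are the following.
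\begin{enumerate}
\item For every meromorphic non-rational activation, almost all inputs, and all labels, F-FTNet has no suboptimal local minimum when $n\leqslant H(I-4\sqrt I)$ (Theorem~\ref{thm:main}). The loss may be any differentiable regression loss whose only stationary point is its minimum. When $n\leqslant H$, distinct inputs suffice and no smoothness is needed, so the theorem of~\cite{wu} is a special case.
\item Behind this lies a property that involves neither labels nor losses: the output map is open (Theorem~\ref{thm:open}). We derive it from a bound of $O(\sqrt I)$, independent of $n$, on the dimension of certain critical sets (Theorem~\ref{thm:crit}), and from an open mapping lemma for real parts of holomorphic maps (Lemma~\ref{lem:open}).
\item The factor $I-4\sqrt I$ cannot be replaced by $I+3$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:min} gives the results on local minima. Sections~\ref{sec:crit} and~\ref{sec:open} treat critical sets and openness. Section~\ref{sec:end} closes with open questions.

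\section{Related Works}
\label{sec:related}

\noindent\textbf{Local Minima with Real Weights.} At width $H\geqslant n$, suitably nondegenerate local minima are global~\cite{nguyen} and suboptimal basins disappear~\cite{li}. Suboptimal local minima nevertheless persist for generic inputs and suitable labels~\cite{ding}. At the scale $n\asymp HI$, Soudry and Carmon~\cite{soudry} treat differentiable local minima of piecewise linear networks under dropout-like noise. Madden and Thrampoulidis~\cite{madden} show that the Jacobian has full rank at generic weights for non-polynomial analytic activations. A local minimum need not be a generic weight, and our results make no such assumption on the weights.

\noindent\textbf{Local Minima with Complex Weights.} Andoni et al.~\cite{andoni} use complex weights to exclude robust local minima when learning polynomials. Liu~\cite{liu} excludes suboptimal local minima for the quadratic activation with $H\geqslant I$, in a model with complex outputs, and conjectures extensions to other analytic activations. The closest result is that of Wu et al.~\cite{wu}. We keep their model, enlarge their class of activations, and reuse their idea for handling a zero output weight.

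\noindent\textbf{Open Mappings and Algebraicity.} Nouiehed and Razaviyayn~\cite{nouiehed} develop local openness as a tool for loss surfaces, and Joi\c{t}a and Tib\u{a}r~\cite{joita} study it for holomorphic germs. Lemma~\ref{lem:open} combines two classical ideas. One is to prove openness by topology on the sphere of Lagrange multipliers, as Agrachev does with the index of the Hessian~\cite{agrachev}. The other is that a critical set of large codimension gives a highly connected Milnor fiber~\cite{milnor2,kato}. The proof of Lemma~\ref{lem:rank} adapts an algebraicity argument of Huang and Yuan~\cite{huang}, which belongs to the study of finite-rank analytic functions begun by Umehara~\cite{umehara}.

\section{Preliminary}
\label{sec:pre}

Write $[n]=\{1,\dots,n\}$, $d=I+1$, and $\kappa(\bx)=(\bx;1)\in\R^d$. The inputs are $\bX=(\bx_1,\dots,\bx_n)\in\R^{nI}$, the labels are $\bm y\in\R^n$, and $\bk_j=\kappa(\bx_j)$. Transposes involve no conjugation. Complex analytic sets carry their complex dimension, and we use their basic theory as in~\cite{chirka}.

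A one-hidden-layer F-FTNet of width $H\geqslant I+1$ has hidden weights $\bZ=(\bz_1,\dots,\bz_H)$ with $\bz_k\in\C^d$ and output weights $\ba\in\R^H$. Its output map $\Phi$ and its empirical loss $\hat L$ are given by
\begin{equation*}
F_j(\bZ,\ba)=\sum_{k=1}^H\alpha_k\,\sigma(\bz_k^\top\bk_j),\qquad
\Phi=(\re F_1,\dots,\re F_n),\qquad
\hat L=\sum_{j=1}^n l(\Phi_j-y_j).
\end{equation*}
In~\cite{wu}, $\kappa(\bx)$ is padded with zeros to length $H$. The weights that multiply those zeros do not affect the loss, so we omit them.

\begin{definition}
An activation $\sigma$ is admissible if it is meromorphic on $\C$ and not a rational function.
\end{definition}

All entire non-polynomial functions are admissible, as are $\tanh$ and the sigmoid. Let $\Omega$ be the set of $\bz\in\C^d$ for which no $\bz^\top\bk_j$ is a pole. It is the complement of a locally finite union of complex hyperplanes, hence open and connected. The parameter space is $\Omega^H\times\R^H$. For $\br\in\C^n$ we put
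\begin{equation*}
G_{\br}(\bz)=\sum_{j=1}^n r_j\,\sigma(\bz^\top\bk_j),\qquad\text{so that}\qquad
\nabla G_{\br}(\bz)=\sum_{j=1}^n r_j\,\sigma'(\bz^\top\bk_j)\,\bk_j .
\end{equation*}

\begin{definition}
A loss $l:\R\to\R$ is unimodal if $l(0)=0$ and $l$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. It is regular if, in addition, it is differentiable and $l'(u)\neq0$ for $u\neq0$.
\end{definition}

The squared and Huber losses are regular. The absolute and quantile losses are unimodal. The well-posed losses of~\cite{wu} are the analytic unimodal ones.

\begin{definition}
A map is open at a point if it sends every neighborhood of that point onto a neighborhood of its value.
\end{definition}

A map is open at $\theta$ as soon as it is open at points arbitrarily close to $\theta$ where it takes the same value. When proving openness, we may therefore first move slightly within a fiber.

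\section{Local Minima}
\label{sec:min}

Subsection~\ref{sub:main} states the main theorem, and Subsection~\ref{sub:sharp} shows that its range is asymptotically optimal.

\subsection{Absence of Suboptimal Local Minima}
\label{sub:main}

The \emph{generic} inputs, defined in Section~\ref{sec:crit}, form a subset of $\R^{nI}$ that depends only on $\sigma$, $n$, and $I$. Its complement has Lebesgue measure zero.

\begin{theorem}
\label{thm:main}
Let $\sigma$ be admissible, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $n\leqslant H(I-4\sqrt I)$, the inputs are generic, and $l$ is regular;
\item[(b)] $n\leqslant H$, the inputs are distinct, and $l$ is unimodal.
\end{enumerate}
Then for all labels, $\hat L$ attains the value $0$. Whenever $\hat L(\bZ,\ba)>0$ and $\delta>0$, there are $\Delta\bZ$ and $\Delta\ba$ with
\begin{equation*}
\hat L(\bZ+\Delta\bZ,\ba+\Delta\ba)<\hat L(\bZ,\ba)
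\quad\text{and}\quad
\Vert\Delta\bZ\Vert_F+\Vert\Delta\ba\Vert_2\leqslant\delta .
\end{equation*}
In case (a), if $\ba$ has no zero entry, then a unimodal $l$ suffices and one can take $\Delta\ba=\bm0$.
\end{theorem}

Linearly independent inputs are distinct and satisfy $n\leqslant I<H$, so case (b) contains~\cite[Theorem 7]{wu}. Case (a) is the main improvement. It applies with probability one to inputs that have a joint density. At the smallest width $H=I+1$ it already allows $(1-o(1))I^2$ samples instead of $I$. Since $\max\{1,I-4\sqrt I\}\geqslant I/18$, the two cases together reach the order $HI$ in every dimension. Both rest on the next theorem, which is proved in Section~\ref{sec:open}, and on one lemma.

\begin{theorem}
\label{thm:open}
Let $\sigma$ be admissible.
\begin{enumerate}
\item[(a)] If $n\leqslant H(I-4\sqrt I)$, the inputs are generic, and $\ba$ has no zero entry, then $\Phi(\cdot,\ba):\Omega^H\to\R^n$ is open at every point.
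\item[(b)] If $n\leqslant H$ and the inputs are distinct, then $\Phi:\Omega^H\times\R^H\to\R^n$ is open at every point.
\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:span}
Let $\sigma$ be admissible, let the inputs be distinct, and let $O\subset\Omega$ be open and nonempty. Then $G_{\br}$ is not constant on $O$ for any $\br\neq\bm0$. The vectors $\psi(\bz)=(\re\sigma(\bz^\top\bk_j))_{j\in[n]}$ with $\bz\in O$ span $\R^n$.
\end{lemma}

For entire $\sigma$ and real $\br$, the first assertion is~\cite[Lemma 4]{wu}.

\noindent\textbf{Proof of Lemma~\ref{lem:span}.} If $G_{\br}$ is constant on $O$, it is constant on $\Omega$. Choose $\bm w\in\R^I$ such that the numbers $s_j=\bm w^\top\bx_j$ are distinct. Differentiating $G_{\br}(\tau\bm w;b)$ once in $b$ and $m$ times in $\tau$ at $\tau=0$ gives $\sigma^{(m+1)}(b)\sum_jr_js_j^m=0$ whenever $b$ is not a pole. No derivative of $\sigma$ vanishes identically, so $\br=\bm0$ by the Vandermonde determinant. If a real $\br$ is orthogonal to $\psi(O)$, then $\re G_{\br}=0$ on $O$. Hence $G_{\br}$ is locally constant there and $\br=\bm0$. $\hfill\square$

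\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Let $\hat L(\bZ,\ba)>0$ and $\bm f=\Phi(\bZ,\ba)$, so that $\bm f\neq\bm y$.

\noindent\textbf{Case 1.} Either (b) holds, or (a) holds and $\ba$ has no zero entry. By Theorem~\ref{thm:open}, for small $\tau>0$ the output $\bm f+\tau(\bm y-\bm f)$ is attained within distance $\delta$, with $\Delta\ba=\bm0$ under (a). This multiplies every error by $1-\tau$, which strictly lowers the empirical loss for any unimodal $l$.

\noindent\textbf{Case 2.} Condition (a) holds and $\alpha_k=0$ for some $k$. Since $l$ is regular, $\br=(l'(f_j-y_j))_j$ is nonzero. Generic inputs are distinct, so by Lemma~\ref{lem:span} an arbitrarily small change of $\bz_k$ makes $\br^\top\psi(\bz_k)\neq0$. The output is unchanged, and now $\partial\hat L/\partial\alpha_k=\br^\top\psi(\bz_k)\neq0$. A small change of $\alpha_k$ lowers the loss.

Finally, take $\bz_1=\dots=\bz_H$ and nonzero output weights with sum zero. There $\Phi$ vanishes and is open, so its range contains a neighborhood of $\bm0$. Scaling $\ba$ shows that the range is $\R^n$, so zero loss is attained. $\hfill\square$

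\medskip
Regularity cannot be dropped from Case 2 once $n>H$. Consider the well-posed loss $l(u)=\int_0^us(s-1)^2\,\mathrm ds$, with $y_j=0$ for $j\leqslant H$ and $y_j=-1$ for $j>H$. By Lemma~\ref{lem:span}, some $\bZ$ makes the matrix $(\re\sigma(\bz_k^\top\bk_j))_{j,k\leqslant H}$ invertible. Near $(\bZ,\bm0)$ we have $\hat L-(n-H)l(1)\geqslant c\Vert\ba\Vert^2-C\Vert\ba\Vert^3$ with $c>0$. This point is thus a local minimum with positive loss.

\subsection{Sharpness of the Sample Size}
\label{sub:sharp}

\begin{theorem}
\label{thm:sharp}
Let $\sigma(t)=1-\cos t$, $l(u)=u^2$, and $n\geqslant H(I+2)+I+1$. For all $(\bX,\bm y)$ in a nonempty open set, $\hat L$ has a strict local minimum that is not global.
\end{theorem}

The hypothesis holds when $n\geqslant H(I+3)$, and an open set contains generic inputs. Hence the largest sample size that works for all admissible activations is $(1+O(I^{-1/2}))HI$. We do not claim that each individual activation fails beyond it. Table~\ref{tab} collects the bounds.

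\begin{table}[ht]
\renewcommand\arraystretch{1.3}
\centering
\caption{Suboptimal Local Minima of F-FTNet under the Squared Loss}
\label{tab}
\begin{tabular}{ccccc}
\hline
Result & Activation & Inputs & Sample size & Suboptimal minima\\
\hline
\cite[Theorem 7]{wu} & entire, admissible & independent & $n\leqslant I$ & none\\
Theorem~\ref{thm:main}(b) & admissible & distinct & $n\leqslant H$ & none\\
Theorem~\ref{thm:main}(a) & admissible & generic & $n\leqslant H(I-4\sqrt I)$ & none\\
Theorem~\ref{thm:sharp} & $1-\cos$ & an open set & $n\geqslant H(I+3)$ & exist\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.} Let $\bm e_1,\dots,\bm e_I$ be the standard basis of $\R^I$. Consider the parameter $\bz_k=(2\pi k\bm e_1;0)$, $\alpha_k=1$.

\noindent\textbf{Step 1.} We choose the data. The derivatives of the output at $\bx$ with respect to $\alpha_k$ and $\re\bz_k$ are
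\begin{equation*}
1-\cos(2\pi kx^{(1)})\qquad\text{and}\qquad\sin(2\pi kx^{(1)})\,\kappa(\bx),
\end{equation*}
where $x^{(1)}$ is the first coordinate. The derivatives with respect to $\operatorname{Im}\bz_k$ vanish. The $H(I+2)$ displayed functions are linearly independent on $\Xi=\sqrt2\,\mathbb Z\times\R^{I-1}$. Indeed, the numbers $1$ and $\mathrm e^{\pm2\sqrt2\pi k\mathrm i}$, $k\in[H]$, are distinct, and the sequences $\omega^m$ and $m\omega^m$ for distinct nonzero $\omega$ are linearly independent.

We can thus choose $n-d$ inputs in $\Xi$ on which the evaluation matrix $\mathbf J$ of these functions has full column rank. Label them by the current outputs. The other $d$ inputs, called special, are $\bm0,\bm e_1,\dots,\bm e_I$, each with label $\varepsilon>0$. Their vectors $\bk_j$ are the rows of an invertible matrix $\mathbf K$.

\noindent\textbf{Step 2.} We expand the loss. Add $\bm a_k+\bm b_k\mathrm i$ to $\bz_k$ and $\bm\beta$ to $\ba$, with $\bm a_k,\bm b_k,\bm\beta$ real. At the special inputs all preactivations lie in $2\pi\mathbb Z$, where $\sigma=\sigma'=0$ and $\sigma''=1$. Up to terms of third order,
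\begin{equation*}
\hat L=d\varepsilon^2+\Vert\mathbf J(\bm a;\bm\beta)\Vert^2-\varepsilon\sum_k\Vert\mathbf K\bm a_k\Vert^2+\varepsilon\sum_k\Vert\mathbf K\bm b_k\Vert^2 .
\end{equation*}
The gradient vanishes, and the Hessian is positive definite when $\varepsilon$ is small.

\noindent\textbf{Step 3.} We find a better parameter. Add $(\sqrt2\pi m\bm e_1;0)$ to $\bz_1$ with $m\in\mathbb Z$. The outputs on $\Xi$ do not change, and $\Xi$ contains every input except $\bm e_1$. The output at $\bm e_1$ changes from $0$ to $1-\cos(\sqrt2\pi m)$, which lies in $(0,\varepsilon)$ for a suitable $m$. The loss is then strictly smaller.

By the implicit function theorem, the nondegenerate local minimum persists under small changes of $(\bX,\bm y)$. The strict inequality between the two losses persists by continuity. $\hfill\square$

\section{Critical Sets}
\label{sec:crit}

This section shows that, for generic inputs, no choice of sufficiently many nonzero coefficients gives $G_{\br}$ a large critical set. The coefficients may depend on the inputs, so we need a way to count parameters, which o-minimality provides.

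Identify $\C$ with $\R^2$. Expand the ordered real field by the restrictions of $\re\sigma$ and $\operatorname{Im}\sigma$ to all closed rational rectangles that contain no pole. The language is countable. Every definable set is globally subanalytic, so the structure is o-minimal. The restrictions of $\sigma'$ to these rectangles are definable as well. Below, ``definable'' allows no parameters unless they are named.

For finite real tuples $a,b$, let $\dim(b/a)$ be the least real dimension of a set that contains $b$ and is definable over $a$, and let $\dim(b)=\dim(b/\emptyset)$. Call $b$ \emph{free} if $\dim(b)$ equals its length. We use the following standard facts~\cite{dries,miller,pillay}.
\begin{enumerate}
\item[(O1)] We have $\dim(b)\leqslant\dim(a,b)=\dim(a)+\dim(b/a)$ and $\dim(b,b'/a)\leqslant\dim(b/a)+\dim(b'/a)$. Subtuples of free tuples are free.
\item[(O2)] If $b$ is free, every tuple is the value of a definable map at some free tuple $(b,a)$. A definable set that contains a free tuple contains a neighborhood of it, and a definable map is $C^1$ near any free tuple in its domain.
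\item[(O3)] A set definable over $a$ has finitely many connected components, each definable over $a$. If it is nonempty, it contains a real-analytic submanifold of the same dimension.
\end{enumerate}
We call the inputs \emph{generic} if $\bX$ is free. The other inputs lie in countably many definable sets of lower dimension, so they form a null set. For generic inputs, any $d$ or fewer of the $\bk_j$ are linearly independent.

\begin{theorem}
\label{thm:crit}
Let $\sigma$ be admissible and the inputs generic. Let $\br\in\C^n$ have support $R$, and let $T\subset[n]\setminus R$ satisfy $|R|+|T|\geqslant d$. Then the analytic set
\begin{equation*}
C(\br,T)=\left\{\bz\in\Omega\;\middle|\;\sigma'(\bz^\top\bk_j)=0\text{ for all }j\in T,\ \ \nabla G_{\br}(\bz)\in\spn_\C\{\bk_j:j\in T\}\right\}
\end{equation*}
has dimension less than $1+\sqrt{12I}$.
\end{theorem}

For $T=\emptyset$, this is the critical set of $G_{\br}$. Nonempty sets $T$ are needed for activations whose derivative has zeros. The proof compares two estimates for the dimension of the span of the functions $\sigma'(\bz^\top\bk_j)$ on a slice of $C(\br,T)$. The lower estimate uses the following lemma, which is where transcendence enters.

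\begin{lemma}
\label{lem:rank}
Let $\sigma$ be admissible, let $Y\subset\C^d$ be a connected complex submanifold of dimension $q+1\geqslant2$, and let $A\subset\R^I$ be a real-analytic submanifold. Suppose that the functions $\bz\mapsto\sigma'(\bz^\top\kappa(\bx))$, $\bx\in A$, have no poles on $Y$ and span a finite-dimensional space of functions on $Y$. Then $\dim A\leqslant I-q$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:rank}.} Fix $\bx_0\in A$. Choose a connected complex submanifold $Y_0\subset Y$ of dimension $q$ on which $\bz^\top\kappa(\bx_0)$ equals a constant $c$. Let $\bx(\tau)$ be a real-analytic curve in $A$ with $\bx(0)=\bx_0$, and write $\bk(\tau)=\kappa(\bx(\tau))$. We claim that $\bz^\top\bk(\tau)$ is constant on $Y_0$ for every small $\tau$.

Let $f_1,\dots,f_\rho$ be a basis of the span restricted to $Y_0$. Then $\sigma'(\bz^\top\bk(\tau))=\sum_ia_i(\tau)f_i(\bz)$ on $Y_0$. Evaluating at $\rho$ suitable points shows that the $a_i$ are analytic. Let $W\subset\C^{d+\rho}$ be the Zariski closure of the graph of $(f_1,\dots,f_\rho)$. It is irreducible, because holomorphic functions on $Y_0$ form an integral domain. Consider
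\begin{equation*}
\Psi(\bz,\bm w,\tau)=\sigma'\left(c+\bz^\top(\bk(\tau)-\bk(0))\right)-\sum_ia_i(\tau)w_i .
\end{equation*}
Each Taylor coefficient of $\Psi$ at $\tau=0$ is a polynomial in $(\bz,\bm w)$. It vanishes on the graph and hence on $W$, and so does $\bz^\top\bk(0)-c$.

Fix a bounded open set $O$ that meets $W$. For all small $\tau$, the Taylor series converges to $\Psi$ throughout $O$. For such $\tau$, the linear map
\begin{equation*}
\pi(\bz,\bm w)=\Big(\bz^\top\bk(\tau),\ \sum_ia_i(\tau)w_i\Big)
\end{equation*}
sends $W\cap O$ into the graph of $\sigma'$. Thus $\pi$ has rank at most one on an open part of the connected regular locus of $W$, and therefore on all of it. It follows that $P\circ\pi=0$ on $W$ for some nonzero polynomial $P$.

Suppose that $\bz^\top\bk(\tau)$ is not constant on $Y_0$. Then its values on $W\cap O$ contain an open set, and $P(t,\sigma'(t))\equiv0$. An algebraic function that is meromorphic on $\C$ is rational, so $\sigma'$ is rational. Its residues vanish, so $\sigma$ is rational too. This contradiction proves the claim.

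Differentiating in $\tau$ shows that $\bz^\top(\bv;0)$ is constant on $Y_0$ for every $\bv\in T_{\bx_0}A$. These vectors $(\bv;0)$ and $\kappa(\bx_0)$ span a complex space of dimension $\dim A+1$ that annihilates the tangent spaces of $Y_0$. Hence $\dim A+1+q\leqslant d$. $\hfill\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:crit}.} Let $Y\subset C(\br,T)$ be a connected complex submanifold of dimension $e$. We may assume $e\geqslant3$. Put
\begin{equation*}
N=|R|,\qquad t_j=\bz^\top\bk_j,\qquad u_j=\sigma'(t_j),\qquad m=\left\lceil\tfrac{e-1}2\right\rceil,\qquad q=\left\lfloor\tfrac{e-1}2\right\rfloor .
\end{equation*}
The zeros of $\sigma'$ are isolated, so $t_j$ is constant on $Y$ for $j\in T$. In particular, $|T|<d$ and $N\geqslant1$. Tangent vectors of $Y$ annihilate these $\bk_j$ and hence $\nabla G_{\br}$, so $G_{\br}$ equals a constant $\gamma$ on $Y$. Because of this relation, the space
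\begin{equation*}
V=\spn_\C\left(\{1\}\cup\{\sigma(t_j):j\in R\}\right)
\end{equation*}
of functions on $Y$ has dimension at most $N$.

\noindent\textbf{Step 1.} We differentiate the critical value with respect to the inputs. By (O2), the tuple $((r_j)_{j\in R},\gamma)$ is the value of a definable map at a free tuple $(\bX,a)$. Fix $\bz\in Y$. By (O2) again, $\bz$ is the value of a definable map at a free tuple $(\bX,a,a')$. The conditions $\bz\in C(\br,T)$ and $G_{\br}(\bz)=\gamma$ are definable once each $t_j$ is confined to a rational rectangle. They therefore remain true when $(\bX,a,a')$ is perturbed and $\br,\gamma,\bz$ follow these $C^1$ maps.

Let a dot denote the derivative with respect to the $i$-th coordinate of $\bx_j$, where $j\in R$ and $i\in[I]$. For $j'\in T$, neither $\bk_{j'}$ nor $t_{j'}$ changes, so $\dot{\bz}^\top\bk_{j'}=0$. Hence $\dot{\bz}^\top\nabla G_{\br}(\bz)=0$, and differentiating $G_{\br}(\bz)=\gamma$ gives
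\begin{equation*}
r_j\,z^{(i)}u_j+\sum_{j'\in R}\dot r_{j'}\,\sigma(t_{j'})=\dot\gamma ,
\end{equation*}
where $z^{(i)}$ is the $i$-th coordinate of $\bz$. The numbers $\dot r_{j'}$ and $\dot\gamma$ do not depend on the chosen point $\bz$. Since $r_j\neq0$, we obtain
\begin{equation}
\label{eq:envelope}
z^{(i)}u_j\in V\qquad\text{for all }i\in[I],\ j\in R .
\end{equation}

\noindent\textbf{Step 2.} We pass to a slice. The differentials of $z^{(1)},\dots,z^{(I)}$ have rank at least $e-1$ on $Y$. After shrinking $Y$, we may identify it with a polydisc whose first coordinates $\zeta_1,\dots,\zeta_m$ are among these functions. Fixing the $\zeta_i$ gives a connected slice $Y'$ of dimension $q+1$. Choose $B\subset R$ such that $(u_b)_{b\in B}$ is a basis of the span of $(u_j)_{j\in R}$ on $Y'$, and let $\rho=|B|$.

The $u_b$ stay linearly independent on all nearby slices. A relation $\sum_{i,b}c_{ib}\zeta_iu_b=0$ on $Y$ thus gives $\sum_ic_{ib}\zeta_i=0$ for each $b$ on an open set of values of $\zeta$, so it is trivial. By Eq.~\eqref{eq:envelope},
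\begin{equation}
\label{eq:upper}
m\rho\leqslant N .
\end{equation}

The $\bk_j$ with $j\in R\cup T$ span $\C^d$. Hence the $\mathrm dt_j$ with $j\in R$ span every cotangent space of $Y'$. At some point of $Y'$ we have $\sigma''(t_j)\neq0$ for every $t_j$ that is not constant on $Y'$. There the forms $\mathrm du_j=\sigma''(t_j)\,\mathrm dt_j$ also span the cotangent space, so
\begin{equation}
\label{eq:rho}
\rho\geqslant q+1 .
\end{equation}

\noindent\textbf{Step 3.} We enclose the slice in a set described by few parameters. For $j\in R\setminus B$ there are $w_{jb}\in\C$ such that $g_j=u_j-\sum_{b\in B}w_{jb}u_b$ vanishes on $Y'$. Choose a small open rational box $D\subset\C^d$ that meets $Y'$, and small open rational boxes $Q_j\ni\bx_j$. We take them so small that, for each $j$, the values $\bz^\top\kappa(\bx)$ on $D\times Q_j$ lie in a pole-free rational rectangle. Replace $Y'$ by a component of $Y'\cap D$, which changes no linear relation.

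Start with $\Sigma=D$. While some $g_j$ does not vanish identically on $\Sigma$, replace $\Sigma$ by an irreducible component of $\Sigma\cap\{g_j=0\}$ that contains $Y'$. Such a component exists because $Y'$ is a connected manifold. The dimension drops each time, so the set $J$ of indices used satisfies
\begin{equation*}
|J|\leqslant d-(q+1)=I-q .
\end{equation*}

The regular locus of a definable analytic set is definable, since being locally the graph of a complex-differentiable map is a first-order condition. The irreducible components are the closures in $D$ of the connected components of this locus. By (O3), the final $\Sigma$ is therefore definable over the tuple $c$ that consists of the $\bx_j$ with $j\in B\cup J$ and the $w_{jb}$ with $j\in J$, $b\in B$. Counting real coordinates gives
\begin{equation*}
\dim(c)\leqslant(\rho+|J|)I+2\rho|J| .
\end{equation*}

\noindent\textbf{Step 4.} We count the remaining inputs. Let $j\in R\setminus(B\cup J)$. Since $g_j$ vanishes on $\Sigma$, the input $\bx_j$ belongs to
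\begin{equation*}
\left\{\bx\in Q_j\;\middle|\;\sigma'(\bz^\top\kappa(\bx))\in\spn_\C\{u_b:b\in B\}\text{ as a function on }\Sigma\right\}.
\end{equation*}
This set is definable over $c$. Since $Y'\subset\Sigma$, Lemma~\ref{lem:rank} and (O3) bound its dimension by $I-q$. The tuple $(\bx_j)_{j\in R}$ is free, so (O1) gives
\begin{equation*}
NI\leqslant(\rho+|J|)I+2\rho|J|+(N-\rho-|J|)(I-q),
\end{equation*}
that is, $(N-\rho-|J|)q\leqslant2\rho|J|$. Using $|J|\leqslant I-q$ and then Eq.~\eqref{eq:rho}, we get
\begin{equation*}
N\leqslant\rho+(I-q)\Big(1+\frac{2\rho}q\Big)<I+\frac{2\rho I}q<\frac{3\rho I}q .
\end{equation*}
Together with Eq.~\eqref{eq:upper}, this yields $mq\leqslant3I-1$. Hence $(e-1)^2\leqslant4mq+1<12I$. $\hfill\square$

\section{Openness}
\label{sec:open}

We now turn small critical sets into openness. The tool is the following lemma, whose proof is in the Appendix.

\begin{lemma}
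\label{lem:open}
Let $U\subset\C^M$ be an open neighborhood of $0$. Let $E:U\to\C^s$ and $\tilde F:U\to\C^p$ be holomorphic and vanish at $0$, where $s\geqslant0$, $p\geqslant1$, and $s+p\leqslant M$. Suppose that $E$ is open at $0$, and that $E^{-1}(0)$ is a finite union of complex submanifolds, called strata, with two properties.
\begin{enumerate}
\item[(A)] If $\theta_\nu\to\theta$ and $\theta$ lies in a stratum $\mathcal M$, then every vector of $T_\theta\mathcal M$ is a limit of vectors in $\ker\mathrm dE(\theta_\nu)$.
\item[(B)] For each nonzero $\br\in\R^p$, the critical points near $0$ of the restrictions of $\br^\top\tilde F$ to the strata lie in an analytic subset of a neighborhood of $0$ of dimension at most $M-s-p$.
\end{enumerate}
Then $(E,\re\tilde F):U\to\C^s\times\R^p$ is open at $0$.
\end{lemma}

For $s=0$, the lemma says that $\re\tilde F$ is open if every nonzero real combination of its $p$ components has a critical set of codimension at least $p$. No derivative of a prescribed order is assumed to be nonzero. The map $E$ will hold the few samples at which every neuron sits on a zero of $\sigma'$.

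\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:open}(a).} Fix $\ba$ and $\bZ^0\in\Omega^H$. Call a sample $j$ \emph{stuck} at $\bZ$ if $\sigma'(\bz_k^\top\bk_j)=0$ for all $k$. Since no $\alpha_k$ vanishes, this is equivalent to $\mathrm dF_j(\bZ)=0$.

\noindent\textbf{Step 1.} We reduce to at most $I$ stuck samples. Any $d$ of the $\bk_j$ are linearly independent, so only countably many $\bZ$ have $d$ or more stuck samples. The fiber of $(F_1,\dots,F_n)$ through $\bZ^0$ has dimension at least $Hd-n>0$ at $\bZ^0$. Moving slightly within it, we may assume that the set $S$ of samples stuck at $\bZ^0$ has size $s\leqslant I$.

Write $\bm t_j=(\bz_k^\top\bk_j)_{k\in[H]}$, with value $\bm t_j^0$ at $\bZ^0$. Choose an open neighborhood $U$ of $\bZ^0$ in which no $j\notin S$ is stuck, and in which $j\in S$ is stuck only when $\bm t_j=\bm t_j^0$. Let $E$ and $\tilde F$ consist of the functions $F_j-F_j(\bZ^0)$ with $j\in S$ and $j\notin S$, respectively. We apply Lemma~\ref{lem:open} centered at $\bZ^0$, with $M=Hd$ and $p=n-s$.

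\noindent\textbf{Step 2.} We check the hypotheses on $E$. The $\bk_j$ with $j\in S$ are linearly independent, so the blocks $\bm t_j$, $j\in S$, are part of a linear coordinate system on $\C^{Hd}$. Each $E_j$ is a nonconstant holomorphic function of its own block. Hence $E$ is open, which settles the case $p=0$.

For $T\subset S$, let $\mathcal M_T$ consist of the points of $E^{-1}(0)$ whose stuck set is $T$. Locally it is a product of points in the blocks $j\in T$, smooth hypersurfaces with $\mathrm dE_j\neq0$ in the blocks $j\in S\setminus T$, and a linear space. A tangent vector has zero component in each block of the first kind. In each block of the second kind, $\ker\mathrm dE_j$ varies continuously. This proves (A).

\noindent\textbf{Step 3.} We check (B). Fix a nonzero real vector $\br$ indexed by $[n]\setminus S$. Let $\bZ$ be a critical point of $\br^\top\tilde F$ on $\mathcal M_T$. By Lagrange multipliers, there is $\bm\lambda\in\C^{S\setminus T}$ such that the vector $\tilde{\br}\in\C^n$ formed from $\br$, $\bm\lambda$, and zeros on $T$ satisfies
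\begin{equation*}
\alpha_k\nabla G_{\tilde{\br}}(\bz_k)\in\spn_\C\{\bk_j:j\in T\}\qquad\text{for all }k\in[H].
\end{equation*}
Thus $\bZ\in C(\tilde{\br},T)^H$. Suppose that $|\operatorname{supp}\tilde{\br}|+|T|\leqslant d$. Then linear independence would make every sample in the support of $\br$ stuck at $\bZ$, contrary to the choice of $U$. So Theorem~\ref{thm:crit} applies to $C(\tilde{\br},T)$.

The pairs $(\bZ,\bm\lambda)$ above form an analytic subset of $\mathcal M_T\times\C^{S\setminus T}$. Its fibers over $\bm\lambda$ have dimension at most $H(1+\sqrt{12I})$. Its projection, the critical set on $\mathcal M_T$, therefore has dimension at most
\begin{equation*}
s+H\big(1+\sqrt{12I}\big)\leqslant H\big(2+\sqrt{12I}\big)\leqslant H\big(1+4\sqrt I\big)\leqslant Hd-n .
\end{equation*}
The first inequality uses $s\leqslant I<H$. The second uses $I>16$, which the hypothesis on $n$ forces, and the third is that hypothesis.

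Inside $\{E=0\}\cap\{\bm t_j=\bm t_j^0\text{ for }j\in T\}$, this critical set is cut out by minors after removing the points with further stuck samples. It is thus a difference of two analytic subsets of $U$, and its closure is analytic of the same dimension. The union over $T$ gives (B).

By Lemma~\ref{lem:open}, $(E,\re\tilde F)$ is open at $\bZ^0$. Taking the real part of $E$ shows that $\Phi(\cdot,\ba)$ is open there. $\hfill\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:open}(b).} Let $K=\{k:\alpha_k=0\}$. By Lemma~\ref{lem:span}, an arbitrarily small change of the $\bz_k$ with $k\in K$ makes the vectors $\psi(\bz_k)$, $k\in K$, span a subspace $\Lambda$ of dimension $\min\{|K|,n\}$. The output does not change. If $\Lambda=\R^n$, varying $\ba$ proves openness.

Otherwise, let $\Pi:\R^n\to\R^p$ be linear with kernel $\Lambda$, where $p=n-|K|$. For nonzero $\br\in\R^p$, consider the function $\sum_{k\notin K}\alpha_kG_{\Pi^\top\br}(\bz_k)$. By Lemma~\ref{lem:span}, its critical set is a product of $H-|K|\geqslant p$ proper analytic subsets of $\Omega$, so it has codimension at least $p$. Lemma~\ref{lem:open} with $s=0$ shows that $\Pi\Phi$ is open as a function of $(\bz_k)_{k\notin K}$. A small change of these weights therefore reaches any sufficiently close target up to a small error in $\Lambda$. A small change of $(\alpha_k)_{k\in K}$ removes that error. $\hfill\square$

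\section{Conclusion and Prospect}
\label{sec:end}

This work extends the absence of suboptimal local minima in F-FTNet from $n\leqslant I$ samples to $n\leqslant H(I-4\sqrt I)$ generic samples, for every admissible activation, and shows that the leading term cannot be improved for this class. Three questions remain open. The first is whether $4\sqrt I$ can be replaced by a constant, which would follow from a constant bound in Theorem~\ref{thm:crit}. The second is quantitative, since openness gives no rate of descent and does not stop a local search from drifting to infinity. The third concerns the recurrent FTNet, whose feedback through imaginary parts is not holomorphic in the weights.

\appendix

\section{Complete Proof of Lemma~\ref{lem:open}}

\noindent\textbf{Proof.} Let $B_\delta$ be the closed ball of radius $\delta$ about $0$, always taken inside $U$, and let $\mathbb D^k$ be the closed real $k$-disc. For $\br$ in the unit sphere $\mathbb S^{p-1}$, put $h_{\br}=\re\br^\top\tilde F$. For a regular value $c$ of $E$, the set $\mathcal N_c=E^{-1}(c)$ is a closed complex submanifold of $U$ of codimension $s$. Steps 1 and 2 prove the following statement.

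\smallskip
\noindent\textbf{Claim.} \emph{For each $\delta>0$ there are $\delta'\in(0,\delta)$ and $\eta>0$ with the following property. Let $\br\in\mathbb S^{p-1}$, $a\in(0,\eta)$, and $0\leqslant k<p$, and let $c$ be a regular value with $\Vert c\Vert<\eta$. Then every continuous $g:\mathbb D^k\to\mathcal N_c\cap B_{\delta'}$ with $h_{\br}\circ g>a$ on $\partial\mathbb D^k$ is homotopic in $\mathcal N_c\cap B_\delta$, relative to $\partial\mathbb D^k$, to a map into $\{h_{\br}>a\}$.}

\smallskip
The property survives when $\delta'$ and $\eta$ decrease. By compactness, it suffices to prove it for all $\br$ near a given $\br_0$.

\noindent\textbf{Step 1.} We localize by a penalty. Let $\Gamma$ be the analytic set given by (B) for $\br_0$. By its dimension, there are linear coordinates $\theta=(\xi,\zeta)\in\C^{s+p}\times\C^{M-s-p}$ in which $\Gamma\cap\{\zeta=0\}$ has no point near $0$ other than possibly $0$. Choose small closed balls $P_1,P_2$ about the origins of the two factors such that
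\begin{equation*}
\Gamma\cap(\partial P_1\times P_2)=\emptyset .
\end{equation*}
We take $P=P_1\times P_2$ inside the interior of $B_\delta$ and inside the neighborhood in (B).

Let $\chi(\theta)=\chi_1(\xi)+\chi_2(\zeta)$, where $\chi_i$ is smooth, nonnegative, and zero exactly on $P_i$. By Sard's theorem, there is $\lambda>0$ that is a regular value of $h_{\br_0}/\chi$ on $\mathcal M\setminus P$ for every stratum $\mathcal M$. We take it so large that $\varphi_0=h_{\br_0}-\lambda\chi$ is less than $-1$ on $\partial B_\delta$.

Suppose that $\theta$ is a critical point of $\varphi_0$ on a stratum and that $\varphi_0(\theta)=0$. If $\theta\notin P$, then $\theta$ is a critical point of $h_{\br_0}/\chi$ with value $\lambda$, which is excluded. So $\theta\in P$ and $\mathrm d\chi(\theta)=0$. The stratum is complex, so $\theta$ is critical for $\br_0^\top\tilde F$ on it. Hence $\theta\in\Gamma$ and $\xi\in\operatorname{int}P_1$.

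This conclusion is stable. There is $\eta\in(0,1/4)$ such that, for every smooth $\varphi$ with $\Vert\varphi-\varphi_0\Vert_{C^1(B_\delta)}<\eta$ and every regular value $c$ with $\Vert c\Vert<\eta$,
\begin{equation}
\label{eq:stable}
\text{each critical point of }\varphi|_{\mathcal N_c}\text{ in }B_\delta\cap\{|\varphi|\leqslant3\eta\}\text{ has }\xi\in\operatorname{int}P_1 .
\end{equation}
Otherwise, counterexamples with $\eta\to0$ would accumulate at a point of $E^{-1}(0)$ with $\varphi_0=0$ and $\xi\notin\operatorname{int}P_1$. By (A), that point would be critical for $\varphi_0$ on a stratum, which we have just ruled out.

Choose $\delta'$ such that $B_{\delta'}\subset P$ and $|\varphi_0|<\eta$ on $B_{\delta'}$.

\noindent\textbf{Step 2.} We apply Morse theory. Let $\Vert h_{\br}-h_{\br_0}\Vert_{C^1(B_\delta)}<\eta/2$, and let $a,k,c,g$ be as in the Claim. Choose $\varepsilon\in(0,\eta/2)$ with $h_{\br}\circ g>a+3\varepsilon$ on $\partial\mathbb D^k$. Put
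\begin{equation*}
\varphi=h_{\br}-\lambda\chi+\omega,\qquad\omega(\theta)=\mu\Vert\theta\Vert^2+\ell(\theta),
\end{equation*}
where $\mu>0$, $\ell$ is real-linear, and $\Vert\omega\Vert_{C^1(B_\delta)}<\varepsilon$. By Sard's theorem, we can choose $\ell$ so that $\varphi|_{\mathcal N_c}$ is a Morse function.

Take regular values $b'\in(-3\eta,-2\eta)$ and $b\in(a+\varepsilon,a+2\varepsilon)$ of this function. The sets
\begin{equation*}
A'=\mathcal N_c\cap B_\delta\cap\{\varphi\geqslant b'\},\qquad A=\mathcal N_c\cap B_\delta\cap\{\varphi\geqslant b\}
\end{equation*}
are compact and avoid $\partial B_\delta$. By our choices, $g$ maps $(\mathbb D^k,\partial\mathbb D^k)$ into $(A',A)$, and $h_{\br}>a$ on $A$.

Consider a critical point in $A'$ with value in $[b',b]$. By~\eqref{eq:stable}, $\chi$ depends only on $\zeta$ near it. The tangent vectors of $\mathcal N_c$ with zero $\zeta$-component contain a complex subspace $\mathcal T$ of dimension $p$. Since $h_{\br}$ is pluriharmonic, the Levi form of $\varphi$ on $\mathcal T$ is $\mu\Vert\bv\Vert^2$. The Hessian $Q$ of $\varphi|_{\mathcal N_c}$ thus satisfies
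\begin{equation*}
Q(\bv)+Q(\mathrm i\bv)>0\qquad\text{for all nonzero }\bv\in\mathcal T .
\end{equation*}
A real subspace of $\mathcal T$ of dimension greater than $p$ contains a complex line, so $Q$ cannot be nonpositive on it. Hence $Q$ has at least $p$ positive eigenvalues, that is, $-\varphi$ has index at least $p$.

By~\cite[\S3]{milnor}, up to homotopy $A'$ is obtained from $A$ by attaching cells of dimension at least $p$. Since $k<p$, the map $g$ deforms into $A$ relative to $\partial\mathbb D^k$. This proves the Claim.

\noindent\textbf{Step 3.} We build a map on the sphere. Fix $\delta_p=\delta$ and apply the Claim $p$ times, so that $\delta_k$ is the radius $\delta'$ belonging to $\delta_{k+1}$. Let $\eta$ be the least of the resulting constants. Put $\varepsilon=\eta/(4p)$ and $a_k=\eta-2k\varepsilon$. Triangulate $\mathbb S^{p-1}$ so finely that $|h_{\br}-h_{\br'}|<\varepsilon$ on $B_\delta$ whenever $\br$ and $\br'$ share a simplex. Let $c\in E(B_{\delta_0})$ be a regular value with $\Vert c\Vert<\eta$.

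We construct null-homotopic maps $g_k:\mathbb S^{p-1}\to\mathcal N_c\cap B_{\delta_k}$ such that
\begin{equation*}
h_{\br}(g_k(\br))>a_k\qquad\text{for all }\br\text{ in the }(k-1)\text{-skeleton}.
\end{equation*}
Let $g_0$ be constant. Given $g_k$ with $k<p$, pick a point $\br_\Delta$ in each $k$-simplex $\Delta$. On $\partial\Delta$ we have $h_{\br_\Delta}\circ g_k>a_k-\varepsilon$. The Claim deforms $g_k|_\Delta$, relative to $\partial\Delta$, until this holds on all of $\Delta$. By the homotopy extension property, these deformations extend to a homotopy of $g_k$ in $\mathcal N_c\cap B_{\delta_{k+1}}$. Its end $g_{k+1}$ satisfies $h_{\br}(g_{k+1}(\br))>a_k-2\varepsilon=a_{k+1}$ on the $k$-skeleton.

\noindent\textbf{Step 4.} We conclude by degree. Let $\bm w\in\R^p$ with $\Vert\bm w\Vert<a_p=\eta/2$. Then
\begin{equation*}
\br^\top\big(\re\tilde F(g_p(\br))-\bm w\big)>0\qquad\text{for all }\br\in\mathbb S^{p-1}.
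\end{equation*}
So $\re\tilde F\circ g_p-\bm w$ is homotopic in $\R^p\setminus\{0\}$ to the inclusion of the sphere, which is not null-homotopic. Since $g_p$ is null-homotopic in $\mathcal N_c\cap B_\delta$, the map $\re\tilde F$ must take the value $\bm w$ on that set.

Thus $(E,\re\tilde F)(B_\delta)$ contains all such pairs $(c,\bm w)$. Since $E$ is open at $0$ and its regular values are dense, these pairs are dense in a neighborhood of $0$. The image of $B_\delta$ is compact, so it contains that neighborhood. $\hfill\square$

\end{document}
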